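# UNDERDETERMINED MULTIDIMENSIONAL INDEPENDENT COMPONENT ANALYSIS: SENSOR THRESHOLDS FOR GENERIC UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many sensors are needed to identify the subspaces of $n$ independent $m$-dimensional sources from a linear mixture with unknown Gaussian noise. We assume that no source has a Gaussian projection, and that no source splits into independent parts, even up to a polynomial term in its second characteristic function. No moments or densities are required, and every bounded non-constant irreducible source qualifies. For any number of such sources, $m+1$ sensors suffice for almost every mixing matrix. The exceptional matrices depend on the sources: for $n\ge2$, a generic matrix with $d>m$ rows works for all such sources at once if and only if $d\ge(m-1)\min(n,m+2)+2$. Non-Gaussian sources with Gaussian projections can be admitted for generic mixing if $d>m^2(m+1)$. In the identifiable cases, fitting the empirical characteristic function estimates the subspaces consistently.

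## 1. INTRODUCTION

Multidimensional independent component analysis (MICA) [1] models an observation as a linear mixture of independent random vectors. Its uniqueness theory [9, 13, 14, 15] assumes an invertible mixing matrix, so $n$ sources of dimension $m$ need $mn$ sensors. For scalar sources much more is true. By the theorem of Kagan, Linnik and Rao [10, theorem 10.3.1], two sensors determine the directions of any number of non-Gaussian sources. This theorem is the basis of underdetermined ICA [6, 16].

Here we prove its counterpart for vector sources. For the *regular* sources defined in section 2, the number two is replaced by two different numbers.

- If the sources are fixed, then $m+1$ sensors identify their subspaces for almost every mixing matrix, however large $n$ is.
- If one generic matrix has to work for all regular sources, then exactly $(m-1)\min(n,m+2)+2$ sensors are needed. For $n\ge m+2$ this is $m(m+1)$.

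In both results the competing model is restricted only by the number and dimension of its sources.

Our starting point is Theis's approach [14], which expresses groupwise independence by differential equations for the characteristic function. The second-order equations used there are no longer available when there are many sources. We use products of directional derivatives of arbitrary order instead. They attach a finite union of subspaces to every source, and turn uniqueness into a dimension count.

## 2. UNDERDETERMINED MULTIDIMENSIONAL ICA

For a random vector $Y$ let $\psi_Y(t)=\log E\exp(it^\top Y)$ be its second characteristic function, defined and continuous near $0$ with $\psi_Y(0)=0$. Gaussian laws may be degenerate, so constants count as Gaussian. We use Marcinkiewicz's theorem in its local form [8, theorem 3.17]: if $Y$ is scalar and $\psi_Y$ is a polynomial near $0$, then $Y$ is Gaussian.

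The model is
$$X=A_1S_1+\dots+A_nS_n+N\in\mathbb R^d. \tag{1}$$
The sources $S_j\in\mathbb R^{m_j}$ and the noise $N$ are independent, and $N$ is Gaussian with unknown mean and covariance. The blocks of $A=(A_1,\dots,A_n)$ have rank $m_j<d$. We write $V_j$ for the range of $A_j$, and $\psi_j=\psi_{S_j}$.

**Definition 2.1.** *Let $S$ be a random vector in $\mathbb R^m$. For each decomposition $\mathbb R^m=U\oplus U'$ into non-zero subspaces, write $S=Y+Y'$ with $Y\in U$ and $Y'\in U'$. We call $S$*

- irreducible *if $Y$ and $Y'$ are never independent;*
- strongly irreducible *if $\psi_S-\psi_Y-\psi_{Y'}$ is never a polynomial near $0$;*
- regular *if it is strongly irreducible and $u^\top S$ is non-Gaussian for every $u\ne0$.*

These properties are invariant under $\mathrm{Gl}(m)$. For $m=1$, regular simply means non-Gaussian. Irreducibility was introduced in [15], and independence up to a polynomial is a local version of the $Q$-independence of [11].

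Some strengthening of irreducibility is unavoidable in (1). If the coordinates of the sources are coupled only by additive Gaussian terms, these terms can be moved into $N$, and the coordinates can then be regrouped. Section 5.1 shows that all bounded non-constant irreducible sources are regular, as are all non-Gaussian elliptical sources of full rank.

**Definition 2.2.** *A* representation *of $X$ is an equality in law*
$$X\overset{d}{=}Z_1+\dots+Z_p+N' \tag{2}$$
*with independent terms, where $N'$ is Gaussian and $Z_k$ takes values in a linear subspace $W_k$ with $0<\dim W_k<d$. Its* size *is $\sum_k\dim W_k$. It is a* regrouping *of (1) if $W_k=\bigoplus_{j\in J_k}V_j$ for a partition $J_1,\dots,J_p$ of $\{1,\dots,n\}$.*

Nothing is assumed about the laws of the $Z_k$ or the relative position of the $W_k$.

Suppose that all $m_j$ equal $m$. We call the model *identifiable* if, in every representation by $n$ subspaces of dimension $m$, the $W_k$ are a permutation of the $V_j$. We say that $A$ is in *general position* if any $s$ of its blocks together have rank $\min(d,sm)$, for all $s\le n$. Almost every matrix has this property.

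## 3. INDETERMINACIES

The blocks of $A$ can always be permuted, and each can be multiplied from the right by an invertible matrix. Identifiability means that $A$ has no other indeterminacies.

### 3.1 Uniqueness of the source subspaces

The first theorem allows sources of different dimensions.

**Theorem 3.1 (Fixed sources).** *Let $S_1,\dots,S_n$ be regular and let $d>\max_jm_j$. There is a non-zero polynomial $F$ in the entries of $A$, depending only on $d$ and the source laws, with the following property. If $F(A)\neq0$, then every representation of $X$ has size at least $\sum_jm_j$, and every representation of that size is a regrouping.*

*In particular, any number of regular $m$-dimensional sources give an identifiable model with $d=m+1$ sensors, for almost every $A$.*

So the law of $X$ also determines $n$ and the $m_j$: among the representations of least size, the true subspaces are those of a representation with the most terms. The bound on $d$ cannot be lowered, since for $d=m$ all sources merge into one.

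**Theorem 3.2 (All sources at once).** *Let $n\ge2$, let all $m_j$ equal $m<d$, and put*
$$d^*=(m-1)\min(n,m+2)+2 .$$

*(i) If $d\ge d^*$ and $A$ is in general position, then the model is identifiable for all regular sources.*

*(ii) If $d<d^*$, then for almost every $A$ there are regular sources for which the noiseless model is not identifiable. For $n\ge3$, both representations can be chosen with bounded regular sources and mixing matrices in general position.*

In [14] only Gaussian sources are excluded, not Gaussian projections. This weaker condition does not suffice for theorem 3.1, as section 5.4 shows. It does suffice with more sensors, whose number is still independent of $n$.

**Theorem 3.3 (Gaussian projections allowed).** *Let all $m_j$ equal $m$ and let $d>m^2(m+1)$. Then almost every $A$ gives an identifiable model for all non-Gaussian strongly irreducible sources.*

For $m=1$, identifiability in these theorems is the result of [10]. Complex scalar sources are treated in [7], a single Gaussian scalar source in [16], and [8] gives a recent account of the scalar theory. For $m>1$ and invertible $A$, uniqueness was shown in [13, 14] under an admissibility condition on the matrix, and in [9] for irreducible sources with finite covariance, apart from a Gaussian component. Those results need weaker source assumptions than ours, but do not cover $d<mn$. Block term decompositions [3] can treat underdetermined mixtures. However, a cumulant tensor of fixed order has a fixed number of entries, so for given $d$ it can identify only boundedly many generic blocks.

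Once the subspaces are known, the source laws are governed by a functional equation of a classical type [12]. We record the outcome for completeness.

**Proposition 3.4.** *Suppose that $V_i\cap V_j=0$ for $i\ne j$, and that $X\overset d=\sum_jA_jS_j'+N'$ is a second model of the form (1). Then $\psi_{S_j}-\psi_{S'_j}$ is a polynomial near $0$. If all $S_j$ are bounded and $N=0$, then $S'_j$ has the law of a translate of $S_j$.*

For matrices in general position the hypothesis holds when $d\ge2m$. Section 5.2 shows that this bound is sharp.

### 3.2 The non-Gaussian directions of a source

All functions below are considered near $0$, and derivatives are taken in the sense of distributions. We write $\partial_u$ for the derivative in direction $u$. Removing terms from a functional equation by such derivatives is the classical device behind [2, 10]. The following set records which directions cannot be removed. It is a linear analogue of the characteristic variety of a system of differential equations [4].

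**Definition 3.5.** *For a distribution $f$ near $0\in\mathbb R^m$, let $\Gamma(f)$ be the set of all $x$ such that*
$$\partial_{u_1}\cdots\partial_{u_s}f=0\text{ near }0\quad\Longrightarrow\quad (u_1^\top x)\cdots(u_s^\top x)=0$$
*for all $s\ge1$ and $u_1,\dots,u_s\in\mathbb R^m$. For $x\ne0$, the* local span *of $f$ at $x$ is*
$$T_x(f)=\{u: x\notin\Gamma(\partial_uf)\}^\perp .$$

Directly from the definition,
$$\Gamma(f+g)\subset\Gamma(f)\cup\Gamma(g),\qquad \Gamma(\partial_uf)\subset\Gamma(f),$$
and $\Gamma(f)\subset H$ if $f$ is constant along $H^\perp$. Hence $\{u:x\notin\Gamma(\partial_uf)\}$ is a linear subspace, so it equals $T_x(f)^\perp$. Moreover,
$$T_x(f)=0\iff x\notin\Gamma(f). \tag{3}$$
For the forward implication take $u=x$; the converse follows from $\Gamma(\partial_uf)\subset\Gamma(f)$.

**Lemma 3.6.** *$\Gamma(f)$ is a finite union of linear subspaces. If $u\perp\Gamma(f)$, then $\partial_u^sf=0$ near $0$ for some $s$. In particular, $\Gamma(f)=\{0\}$ if and only if $f$ is a polynomial near $0$.*

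*Proof.* Let $I$ be the ideal generated by those products $P$ of real linear forms for which $P(\partial)f=0$ near $0$. By Hilbert's basis theorem, finitely many of these products generate $I$, and they annihilate $f$ on a common ball. Their common zero set in $\mathbb C^m$ is a finite union of subspaces defined by real equations, and its real points form $\Gamma(f)$.

If $u\perp\Gamma(f)$, then $u^\top x$ vanishes on this complex zero set. By the Nullstellensatz a power of $u^\top x$ lies in $I$, so $\partial_u^sf=0$. If this holds for every coordinate direction, $f$ is a polynomial. Conversely, a polynomial is annihilated by a power of $\partial_x$ for each $x\neq0$. □

We call the maximal subspaces contained in $\Gamma(f)$ its *components*.

**Lemma 3.7.** *Let $S$ be an $m$-dimensional random vector and $\psi=\psi_S$.*

*(i) If $S$ has no Gaussian projection, then $\Gamma(\psi)$ spans $\mathbb R^m$.*

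*(ii) Let $S$ be strongly irreducible and $\mathbb R^m=U\oplus U'$ with $U,U'\neq0$. Then there is a non-zero $x\in\Gamma(\psi)$ such that $T_x(\psi)$ lies neither in $U$ nor in $U'$.*

*(iii) If $S$ is strongly irreducible and non-Gaussian, then the spaces $T_x(\psi)$ span $\mathbb R^m$.*

We call a vector $x$ as in (ii) a *witness* against $U\oplus U'$.

*Proof.* (i) If $u\perp\Gamma(\psi)$, then $\partial_u^s\psi=0$ by lemma 3.6. As $\psi$ is continuous, mollification shows that $\tau\mapsto\psi(\tau u)$ is a polynomial near $0$. So $u^\top S$ is Gaussian, and $u=0$.

(ii) Suppose that every $T_x(\psi)$ lies in $U$ or in $U'$. Let $u\in U^\perp$ and $v\in U'^\perp$. For each $x\ne0$, one of $u,v$ is orthogonal to $T_x(\psi)$, so $x\notin\Gamma(\partial_u\partial_v\psi)$. By lemma 3.6, this off-diagonal block of the Hessian of $\psi$ is polynomial. For small $u$ and $v$, mollification gives
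$$\psi(u+v)-\psi(u)-\psi(v)=\int_0^1\!\!\int_0^1(\partial_u\partial_v\psi)(au+bv)\,da\,db .$$
The right side is a polynomial in $(u,v)$, and the left side is $(\psi_S-\psi_Y-\psi_{Y'})(u+v)$. This contradicts strong irreducibility. Hence some $T_x(\psi)$ lies in neither summand, and $x\in\Gamma(\psi)$ by (3).

(iii) For $m=1$ use (i) and (3). For $m\ge2$, part (ii) shows that no hyperplane $U$ contains all $T_x(\psi)$. □

Now compare (1) with a representation (2). Near $0$ we have
$$\sum_{j}\psi_j(A_j^\top t)=\sum_kg_k(t)+q(t), \tag{4}$$
where $g_k=\psi_{Z_k}$ is constant along $W_k^\perp$ and $q$ is a polynomial of degree at most two. The next lemma holds for any continuous functions satisfying an identity of this form.

**Lemma 3.8.** *Let $x\in\mathbb R^{m_j}$ be non-zero, and suppose that $y=A_jx$ lies in no $V_i$ with $i\ne j$. Then*
$$A_jT_x(\psi_j)\subset\sum_{k:\;y\in W_k}W_k .$$
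*In particular, if $x\in\Gamma(\psi_j)$, then $y$ lies in some $W_k$.*

*Proof.* For each subspace $H$ among the $V_i$ and $W_k$ that does not contain $y$, choose $u_H\in H^\perp$ with $u_H^\top y\ne0$. Put $D=\partial_y^3\prod_H\partial_{u_H}$. Let $w$ be orthogonal to all $W_k$ that contain $y$. Then $D\partial_w$ annihilates all terms of (4) other than $\psi_j\circ A_j^\top$, so it annihilates this term too.

The map $A_j^\top$ is onto, and $\partial_u(\psi_j\circ A_j^\top)=(\partial_{A_j^\top u}\psi_j)\circ A_j^\top$. Therefore $\partial_{A_j^\top w}\psi_j$ is annihilated by a product of derivatives $\partial_{A_j^\top u}$ with $(A_j^\top u)^\top x=u^\top y\ne0$. This means $A_j^\top w\in T_x(\psi_j)^\perp$, that is, $w\perp A_jT_x(\psi_j)$. The last claim follows from (3). □

### 3.3 Proofs

*Proof of theorem 3.1.* We first define $F$. There are finitely many decompositions $\mathbb R^{m_j}=U\oplus U'$ in which $U$ and $U'$ are non-zero sums of components of $\Gamma(\psi_j)$. Choose one witness against each. Consider the components of $\Gamma(\psi_j)$, together with the spaces $\mathbb Rx$ and $T_x(\psi_j)$ for the chosen witnesses $x$. Let $\mathcal L_j$ be the finite family of all sums of these spaces, including $0$. By lemma 3.7(i) it contains $\mathbb R^{m_j}$.

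We require that
$$\dim\sum_jA_jU_j=\min\Big(d,\sum_j\dim U_j\Big)\quad\text{for all }U_j\in\mathcal L_j. \tag{5}$$
Each of these finitely many conditions says that $A$ has maximal rank on a fixed subspace. So (5) is equivalent to $F(A)\neq0$, where $F$ is a non-zero product of sums of squares of minors. For a proper subspace $W$ of $\mathbb R^d$ and $U_j\in\mathcal L_j$, (5) gives
$$\sum_jA_jU_j\subset W\quad\Longrightarrow\quad\sum_j\dim U_j\le\dim W. \tag{6}$$
Taking $W=V_i$ and $U_i=\mathbb R^{m_i}$, we find
$$A_jU\not\subset V_i\qquad\text{for }i\neq j\text{ and }0\ne U\in\mathcal L_j. \tag{7}$$

Now let (2) be a representation and $C$ a component of $\Gamma(\psi_j)$. By lemma 3.8, $A_jC$ is covered by the $W_k$ and the $V_i$ with $i\ne j$. A real vector space is not a finite union of proper subspaces, so (7) shows that $A_jC$ lies in some $W_k$.

Let $U_{jk}$ be the sum of the components $C$ of $\Gamma(\psi_j)$ with $A_jC\subset W_k$. Then $\sum_kU_{jk}=\mathbb R^{m_j}$, and (6) yields
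$$\sum_jm_j\le\sum_{j,k}\dim U_{jk}\le\sum_k\dim W_k .$$
This is the bound on the size.

Suppose that equality holds. Then, using (5),
$$\mathbb R^{m_j}=\bigoplus_kU_{jk},\qquad W_k=\bigoplus_jA_jU_{jk}. \tag{8}$$
Applying (6) to $W_k$, with $U_{jk}$ replaced by $U_{jk}+L$, we also get
$$L\in\mathcal L_j,\ A_jL\subset W_k\quad\Longrightarrow\quad L\subset U_{jk}. \tag{9}$$

Assume that for some $j$ at least two of the $U_{jk}$ are non-zero. Let $U$ be one of them, let $U'$ be the sum of the others, and let $x$ be the chosen witness against $U\oplus U'$. It lies in a component, hence in some $U_{jl}$. By (8) and (9), $A_jx$ lies in no $W_k$ with $k\ne l$. By (7), it lies in no $V_i$ with $i\neq j$. Lemma 3.8 gives $A_jT_x(\psi_j)\subset W_l$, and then (9) gives $T_x(\psi_j)\subset U_{jl}$. But $U_{jl}$ lies in $U$ or in $U'$, contradicting the choice of $x$.

So for each $j$ exactly one $U_{jk}$ is non-zero, and (8) describes a regrouping. □

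For the other two theorems the matrix may not depend on the sources, so we work with the intersections
$$E_{jk}=V_j\cap W_k .$$

**Lemma 3.9.** *Let all $V_j$ and $W_k$ have dimension $m$, with $V_i\cap V_j=0$ for $i\ne j$. Suppose that $S_j$ is non-Gaussian and strongly irreducible, and that $V_j$ is not one of the $W_k$. Then:*

*(i) $V_j\subset\sum_{k:\,E_{jk}\neq0}W_k$.*

*(ii) The sum $\sum_kE_{jk}$ is not direct.*

*(iii) If $S_j$ is regular, then $\sum_kE_{jk}=V_j$.*

*Proof.* Lemma 3.8 now applies to every $x\ne0$. With lemma 3.7(iii) it gives (i), and with lemma 3.7(i) it gives (iii).

Suppose that the sum is direct. Then each $A_jx\neq0$ lies in at most one $W_k$, so each $A_jT_x(\psi_j)$ lies in a single $E_{jk}$. By lemma 3.7(iii), $V_j=\bigoplus_kE_{jk}$. By lemma 3.7(ii), only one summand is non-zero. Thus $V_j=W_k$ for some $k$, a contradiction. □

The next two proofs share the following setting. The matrix $A$ is in general position with $d\ge2m$, so the $V_j$ intersect pairwise in $0$. There is a representation by $n$ subspaces of dimension $m$ that are not a permutation of the $V_j$.

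Let $J\neq\emptyset$ be the set of those $j$ for which $V_j$ is not among the $W_k$. For each $j\notin J$ discard one index $k$ with $W_k=V_j$, and let $K$ be the set of remaining indices. Then $|K|=|J|$, and $E_{jk}=0$ for $j\in J$, $k\notin K$. Define the row and column relations as kernels of the summation maps:
$$R_j=\ker\Big(\bigoplus_{k\in K}E_{jk}\to V_j\Big),\qquad Q_k=\ker\Big(\bigoplus_{j\in J}E_{jk}\to W_k\Big).$$
By lemma 3.9(ii), $R_j\ne0$ for every $j\in J$.

If $d\ge m(m+1)$, then any $m+1$ or fewer of the $V_j$ are linearly independent. Since $\dim W_k=m$, it follows in this case that
$$\text{for each }k,\text{ at most }m\text{ of the }E_{jk}\text{ are non-zero, and }Q_k=0. \tag{10}$$

*Proof of theorem 3.2(i).* Since $d^*\ge2m$, a failure of identifiability puts us in the setting above. By lemma 3.9(iii),
$$0<\sum_{j\in J}\dim R_j=\sum_{j\in J,\,k\in K}\dim E_{jk}-m|J|\le\sum_{k\in K}\dim Q_k. \tag{11}$$
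If $n\ge m+2$, then $d\ge m(m+1)$, and (10) contradicts (11).

Let $n\le m+1$, so that $d\ge(m-1)n+2$. Then any $n-1$ of the $V_j$ are linearly independent, and
$$\mathcal N=\ker\Big(\bigoplus_{j=1}^nV_j\to\mathbb R^d\Big)$$
has dimension at most $n-2$. By (11) some $Q_k$ is non-zero, which forces $J=\{1,\dots,n\}$.

Each $Q_k$ is a subspace of $\mathcal N$. The kernel $\Lambda$ of the summation map $\bigoplus_kQ_k\to\mathcal N$ consists of the arrays $(e_{jk})$, $e_{jk}\in E_{jk}$, whose row and column sums all vanish. Taking the first row maps $\Lambda$ into $R_1$. This map is injective, because a column with first entry zero is a relation among $n-1$ independent subspaces. Hence
$$\sum_k\dim Q_k\le\dim\mathcal N+\dim\Lambda\le n-2+\dim R_1 .$$
With (11) this gives $\sum_{j\ge2}\dim R_j\le n-2$. That is impossible, since all $n-1$ terms are positive. □

Part (ii) is proved in sections 5.2 and 5.3.

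*Proof of theorem 3.3.* Let $A$ be in general position, and suppose that identifiability fails for some choice of sources. We are again in the setting above, and (10) holds. Put $s=|J|$ and
$$\Pi=\{(j,k)\in J\times K:E_{jk}\ne0\},$$
so that $|\Pi|\le ms$. Let $B=(B_k)_{k\in K}$ consist of bases of the $W_k$, and let $A_J=(A_j)_{j\in J}$. By lemma 3.9(i), $A_J=BH$, where the $m\times m$ block $H_{kj}$ vanishes unless $(j,k)\in\Pi$.

For each $j\in J$ choose a non-zero element of $R_j$ and write it as $(B_kz_{jk})_{k\in K}$. The vector $z_j=(z_{jk})_k\in\mathbb R^{ms}$ satisfies $Bz_j=0$, and $z_{jk}=0$ unless $(j,k)\in\Pi$. Since all $Q_k$ vanish, the $s$ vectors $z_j$ are linearly independent.

For fixed $J$, $K$ and $\Pi$, consider all triples $(H,(z_j),B)$ with these zero patterns, with independent $z_j$, and with $Bz_j=0$. They form a manifold of dimension at most
$$m^3s+m^2s+d(ms-s)<dms .$$
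Its image under the smooth map $(H,(z_j),B)\mapsto BH$ is a null set in $\mathbb R^{d\times ms}$. This set does not depend on the sources, and it contains $A_J$. There are only finitely many choices of $J$, $K$ and $\Pi$. □

*Proof of proposition 3.4.* The functions $\psi_{S_j}-\psi_{S'_j}$ satisfy (4) with no terms $g_k$. By lemmas 3.8 and 3.6 they are polynomials.

If $X$ is bounded, so are its independent summands, and hence the $S_j'$. By analytic continuation, $\log Ee^{y^\top S_j}-\log Ee^{y^\top S'_j}$ is then a polynomial on all of $\mathbb R^{m_j}$. It is $O(|y|)$ and therefore linear. □

## 4. AN ESTIMATOR USING CHARACTERISTIC FUNCTIONS

Because the competing source laws in section 3 are unrestricted, uniqueness leads to consistent estimation without any compactness assumption. We use a distance between characteristic functions, as in [5].

Let all $m_j$ equal $m$. For laws $\mu,\nu$ on $\mathbb R^d$ put
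$$\rho(\mu,\nu)^2=\int|\widehat\mu(t)-\widehat\nu(t)|^2e^{-|t|^2}dt .$$
A *fit* consists of $n$ subspaces of dimension $m$, a law on each of them, and a Gaussian law. Its law is the convolution of these. Let $\mu_\ell$ be the empirical law of $\ell$ independent samples of $X$. Choose a fit whose law $\nu_\ell$ minimizes $\rho(\cdot,\mu_\ell)$ up to an error of $1/\ell$.

**Corollary 4.1.** *If the model is identifiable, then almost surely the fitted subspaces converge to $V_1,\dots,V_n$, up to their order.*

*Proof.* Let $\mu$ be the law of $X$. Almost surely $\rho(\mu_\ell,\mu)\to0$, and then
$$\rho(\nu_\ell,\mu)\le2\rho(\mu_\ell,\mu)+1/\ell\to0 .$$
Every subsequence has a further subsequence along which $\widehat\nu_\ell\to\widehat\mu$ almost everywhere. This suffices for Lévy's continuity theorem, so $\nu_\ell\to\mu$ weakly.

The characteristic function of each fitted summand has modulus at least $|\widehat\nu_\ell|$. Hence the symmetrized summands are tight, and the summands themselves become tight after translation within their subspaces. Absorb these translations into the Gaussian term, which is then tight as well.

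Along any subsequence we can therefore pass to weak limits of all summands and to limits of the subspaces. The limit is a representation of $X$ by $n$ subspaces of dimension $m$. By identifiability these are the $V_j$. □

## 5. EXAMPLES

Throughout this section $h_1,\dots,h_m$ is the standard basis of $\mathbb R^m$, and $h_0=-(h_1+\dots+h_m)$.

### 5.1 Regular sources

*Bounded sources.* Let $S$ be bounded, non-constant and irreducible. A Gaussian projection would be constant, which these assumptions exclude. If $\psi_S-\psi_Y-\psi_{Y'}$ is a polynomial, then it is linear by the growth argument in proposition 3.4. It vanishes on $U^\perp$ and $U'^\perp$, so it is zero. By analyticity $Y$ and $Y'$ are then independent, a contradiction. Thus $S$ is regular.

For the next two classes, note that if $\psi_S-\psi_Y-\psi_{Y'}$ is a polynomial, then
$$\Gamma(\psi_S)\subset U\cup U'. \tag{12}$$

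*Elliptical sources.* A non-Gaussian spherically symmetric $S$ has no Gaussian projection. So $\Gamma(\psi_S)$ contains a line, and by rotation invariance it is $\mathbb R^m$. Then (12) is impossible, and $S$ and its invertible affine images are regular. This includes the multivariate Cauchy laws.

*Sums along $m+1$ lines.* Let $m\ge2$ and
$$\psi_S(t)=\sum_{i=0}^m\lambda_i(h_i^\top t), \tag{13}$$
where no $\lambda_i$ is a polynomial near $0$. The $i$-th term has $\Gamma=\mathbb Rh_i$. Writing it as $\psi_S$ minus the other terms shows that $h_i\in\Gamma(\psi_S)$. The $h_i$ span $\mathbb R^m$, and their only linear relation involves all of them, so they cannot be distributed over two complementary proper subspaces. By (12), $S$ is strongly irreducible.

In particular,
$$S^\circ=\xi_0h_0+\dots+\xi_mh_m,\qquad \xi_i\text{ independent and uniform on }[-1,1],$$
is bounded and regular. It is also a sum of $m+1$ scalar sources. So the conclusion of theorem 3.1 can fail for representations whose size exceeds the minimum by one.

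### 5.2 Intersecting subspaces

Let $f$ be a positive density such that $\log f$ has Lipschitz constant $\kappa$, and let $c\in\mathbb R^m$. For small $\varepsilon>0$, both functions
$$\widehat f(t)\exp\big(\pm\varepsilon(e^{ic^\top t}-1)\big) \tag{14}$$
are characteristic functions. The plus sign adds an independent Poisson variable along $c$. The minus sign gives the Fourier transform of
$$e^{\varepsilon}\sum_{k\ge0}\frac{(-\varepsilon)^k}{k!}f(x-kc)\ \ge\ e^\varepsilon f(x)\big(2-\exp(\varepsilon e^{\kappa|c|})\big)>0 .$$

Let $m<d<2m$, so that $V_1\cap V_2$ contains a vector $y\neq0$. If $S_1$ and $S_2$ have density proportional to $e^{-|x|}$, then (14) moves a Poisson term along $y$ from one source to the other without changing the law of $X$. So proposition 3.4 fails for every such $A$, even for regular sources.

*Proof of theorem 3.2(ii) for $n=2$.* Here $m<d<2m$, and we may assume $V_1\ne V_2$. After a change of basis in each source, $A_1h_0=A_2h_0=y$. Define $S_1$ and $S_2$ by (14) with opposite signs, where $c=h_0$ and $f$ is a product of Laplace densities.

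Both sources have the form (13). No projection is Gaussian, because its characteristic function has a pole in the complex plane. So both are regular.

The Poisson terms cancel in the mixture. Thus $X$ has the law of a sum of $2m$ independent Laplace variables along the columns of $A$. Choose a column of $A_1$ outside $V_2$ and a column of $A_2$ outside $V_1$. Divide the columns into two groups of $m$, with these two in the same group, and enlarge the spans to dimension $m$ if necessary. One of the resulting subspaces is neither $V_1$ nor $V_2$. □

### 5.3 Sharpness of the threshold

*Proof of theorem 3.2(ii) for $n\ge3$.* Put $r=\min(n,m+2)$ and $d_0=(m-1)r+1$. The assumption $m<d\le d_0$ implies $m\ge2$. Since $r\ge3$, we have $d_0\ge2m$.

*Construction.* Index the first $r$ blocks by $\mathbb Z_r$. Let $\mathcal V$ be the linear space of $d\times mn$ matrices satisfying
$$\sum_{i=0}^mA_{k-i}h_i=0\qquad\text{for all }k\in\mathbb Z_r. \tag{15}$$
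For $A\in\mathcal V$, the equations $B_kh_i=A_{k-i}h_i$, $0\le i\le m$, define blocks $B_k$ for $k\in\mathbb Z_r$. For the remaining blocks put $B_k=A_k$. With independent uniform variables $\xi_{j,i}$ we have
$$\sum_{j\in\mathbb Z_r}A_j\sum_i\xi_{j,i}h_i=\sum_{k\in\mathbb Z_r}B_k\sum_i\xi_{k-i,i}h_i .$$
So $A$ and $B$, applied to independent copies of $S^\circ$, give the same law.

Call $A\in\mathcal V$ *good* if $A$ and $B$ are in general position and $(B_1,A_j)$ has rank greater than $m$ for all $j$. It suffices to show that almost every matrix has the form $(A_1L_1,\dots,A_nL_n)$ with $A$ good and $L_j\in\mathrm{Gl}(m)$, because the $L_j$ can be absorbed into the sources.

*The blockwise rescalings of $\mathcal V$ are dense.* Let $\Omega$ be $\mathbb R^{\mathbb Z_r}$ modulo the constant vectors, so $\dim\Omega=r-1$. Define $\pi_j:\Omega\to\mathbb R^m$ by $\pi_jc=\sum_ic_{j+i}h_i$. Then (15) reads $\sum_{j\in\mathbb Z_r}A_j\pi_j=0$. We have $\pi_jc=0$ exactly when $c$ is constant on $\{j,\dots,j+m\}$. This leaves two cases.

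- If $r\le m+1$, every $\pi_j$ is injective.
- If $r=m+2$, every $\pi_j$ is onto, and the kernels are $m+2$ lines, any $m+1$ of which span $\Omega$.

A generic tuple of linear maps $\sigma_j:\Omega\to\mathbb R^m$ has the same property. It is therefore of the form $\sigma_j=L_j\pi_jG$ with invertible $L_j$ and $G$. In the first case take $G=I$. In the second, choose $G$ to map each $\ker\sigma_j$ onto $\ker\pi_j$, which is possible because both families of lines are projective frames.

Now let $A$ be any matrix. Its first $r$ blocks have a kernel of dimension at least $mr-d\ge r-1$. So there is an injective map $\sigma=(\sigma_j):\Omega\to\mathbb R^{mr}$ with $\sum_jA_j\sigma_j=0$. Compose $\sigma$ with an automorphism of $\mathbb R^{mr}$ close to the identity to make it generic, and multiply $(A_1,\dots,A_r)$ by the inverse automorphism. The perturbed matrix satisfies $\sum_jA_jL_j\pi_j=0$. This proves density.

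*The good matrices are dense in $\mathcal V$.* Each condition in the definition fails on an algebraic subset of $\mathcal V$, so it is enough to satisfy each one separately.

General position is an open condition that is invariant under blockwise rescaling. By the previous step, it therefore holds for some $A\in\mathcal V$. The map sending $A$ to $B$, followed by the relabelling $k\mapsto-k$ on $\mathbb Z_r$, is a linear involution of $\mathcal V$. So $B$ is also in general position for some $A\in\mathcal V$.

For the rank condition, first take a solution of (15) in general position with $d_0$ rows. Its subspaces intersect pairwise in $0$. The range of $B_1$ contains the non-zero vectors $A_1h_0\in V_1$ and $A_rh_1\in V_r$, so it lies in no $V_j$. Thus $(B_1,A_j)$ has rank greater than $m$. Multiplication from the left by a generic $d\times d_0$ matrix preserves this inequality and (15).

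The blockwise rescalings of good matrices therefore form a dense semialgebraic set. Its complement is semialgebraic with empty interior, and so has measure zero. □

### 5.4 Gaussian projections

Let $m=3$, $n=2$ and $d=4$. Take $S_j=(|G_j|^2,G_j)$ with independent standard Gaussian vectors $G_j\in\mathbb R^2$. Then
$$\psi_j(t_0,t')=-\log(1-2it_0)-\frac{|t'|^2}{2(1-2it_0)} .$$
If $u_0\ne0$ and $v\neq0$, then $\partial_u\partial_v\psi_j$ has a pole along $1-2it_0=0$, of order three if $v_0\ne0$ and of order two otherwise. One of any two complementary subspaces contains such a $u$. So $S_j$ is strongly irreducible, and it is clearly non-Gaussian.

Write $A_j=(a_j,C_j)$ with $a_j\in\mathbb R^4$. For almost every $A$, both $(a_1,a_2,C_1)$ and $(a_1,a_2,C_2)$ are invertible. Then $C_1$ and $C_2$ induce isomorphisms $\bar C_1,\bar C_2$ onto $\mathbb R^4/\operatorname{span}(a_1,a_2)$. A singular value decomposition of $\bar C_2^{-1}\bar C_1$ gives orthonormal bases $(b_{11},b_{12})$ and $(b_{21},b_{22})$ of $\mathbb R^2$ such that $\bar C_1b_{1k}$ is parallel to $\bar C_2b_{2k}$. Put
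$$Z_k=\sum_{j=1}^2\Big[(b_{jk}^\top G_j)^2a_j+(b_{jk}^\top G_j)\,C_jb_{jk}\Big],\qquad k=1,2 .$$
Then $Z_1$ and $Z_2$ are independent, and $Z_1+Z_2=A_1S_1+A_2S_2$. Each $Z_k$ lies in the three-dimensional space $\operatorname{span}(a_1,a_2,C_1b_{1k})$. This space contains both $a_1$ and $a_2$, so it is neither $V_1$ nor $V_2$. Identifiability thus fails for almost every $A$, and Gaussian projections cannot be allowed in theorem 3.1.

## 6. CONCLUSION

For regular sources and generic mixing, the number of sensors that MICA needs is bounded in terms of the source dimension alone. It is $m+1$ when the sources are fixed, and $(m-1)\min(n,m+2)+2$ when one matrix must serve all sources. Two questions remain open. We do not know the best bound in theorem 3.3, where Gaussian projections are allowed. And corollary 4.1 gives consistency only, with neither a rate of convergence nor an efficient algorithm.
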